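# Individual treatment effects with an ordered treatment and a binary instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds individual treatment effects in a nonseparable triangular model with a finitely valued ordered treatment and a binary instrument. We assume rank invariance and stochastic monotonicity of the outcome disturbance in the selection disturbance. The dependence of the outcome on the treatment level is unrestricted. When the instrument shifts every margin in the same direction but moves nobody by more than one level, we obtain the sharp identified set in closed form. We then show that the bounds collapse as the treatment grid is refined, although each new level adds an unknown function. Suppose that the lowest $K$ levels have probabilities of order $1/K$, that the first stage is smooth and grows in proportion to the level, and that the true disturbances have a Lipschitz density bounded away from zero. Then every counterfactual outcome among these levels is identified up to $O(K^{-2/3})$ in rank, uniformly in the strength of the instrument. This uniform rate cannot be improved. The worst case occurs at intermediate strength: for very weak instruments and for instruments of fixed strength, the worst-case order is $(\ln K)/K$. We also give a finite-sample confidence set for all individual effects and bound its width under the same conditions.

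**Keywords:** Nonseparable triangular models, ordered treatment, binary instrument, counterfactual mapping, individual treatment effects, partial identification

## 1. Introduction

In a nonseparable triangular model, people with the same covariates may respond differently to the same treatment. See e.g. Chesher (2003, 2005) and Imbens and Newey (2009). If the outcome is monotone in a scalar disturbance, a counterfactual mapping links each person's potential outcomes, and her individual treatment effect (ITE) is a function of her observables. Vuong and Xu (2017) identify this mapping when the treatment and the instrument are both binary. Feng, Vuong and Xu (2016) estimate it at the parametric rate, and Ma, Marmer and Yu (2023, 2025) develop inference on the resulting distribution of effects. At the other extreme, Torgovitsky (2015) and D'Haultfœuille and Février (2015) show that a binary instrument can also suffice when the treatment is continuous.

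Many treatments lie between these extremes. Examples are years of schooling, months of a prison sentence, and the contribution rate to a 401(k) plan. With $J\ge3$ levels and a binary instrument, the conditions of Chernozhukov and Hansen (2005) give two equations in $J$ unknowns at each quantile. The shortfall grows with $J$, yet the continuous model is identified. One would like to know what can be learned for a given $J$, and whether identification in the continuous model says anything about a treatment with many levels.

In this paper, we study both questions in the ordered choice model of Chesher (2005), imposing his monotone dependence condition at every quantile. We do not require the outcome to be smooth or monotone in the treatment level. There are three results.

First, when the instrument shifts every margin upward and moves nobody by more than one level, we give the sharp identified set and all testable restrictions in closed form. For $J=2$ the set reduces to the mapping of Vuong and Xu (2017).

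Second, we determine how fast the identified set shrinks, for instruments of any strength. Consider $K$ levels of comparable probability and a smooth first stage that moves a share of order $\gamma d/K$ of the population across the $d$-th margin. Let the true disturbances have a Lipschitz density bounded away from zero. The worst-case width of the bounds, measured in rank, is then of order
$$
\frac{\ln K}{K}+\frac{\ln(1+K\gamma^{3/2})}{K\sqrt\gamma}.
$$
This order is exact when $\gamma\le K^{-2/3}$ or $\gamma$ is fixed. Otherwise it is correct within a factor $\sqrt{\ln K}$. The largest width over all $\gamma$ has exact order $K^{-2/3}$. Thus a binary instrument removes all but a vanishing fraction of the selection bias.

Third, we construct a confidence set for the potential outcomes of all individuals that is valid in every sample. Under the same regularity conditions, our bound on its width adds a term of order $\sqrt{K/(n\gamma^2)}$, up to logarithms.

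The closest earlier bounds are those of Chesher (2005) and Jun, Pinkse and Xu (2011), who work under weaker conditions and use one treatment level at a time. Their two-sided bounds need identifiable groups at that level on either side of a given value of the selection disturbance. A binary instrument that moves people by a single level provides no such groups at interior levels. Lee (2011) and Ishihara (2021) obtain bounds from shape restrictions that involve the response to the treatment. Point identification can be restored with covariates (Feng, 2020), more instrument values (Fusejima, 2020), or a restriction on the copula (Chernozhukov, Fernández-Val, Han and Wüthrich, 2024). Mogstad, Santos and Torgovitsky (2018) and Kamat, Norris and Pecenco (2023) compute bounds on average effects without rank invariance. To our knowledge, neither the sharp set nor its rate of collapse has been obtained before.

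The main difficulty is that bounds for adjacent levels have width of order $1/K$, so chaining them across $K$ levels gains nothing in the limit. Our approach follows the compliers from one margin to the next. The difference between those who leave a level and those who enter it is observed, and this identity keeps the errors from accumulating. For stronger instruments we also use the iteration toward a fixed point due to Torgovitsky (2015) and D'Haultfœuille and Février (2015). We control its discretization error by combining local averages with a one-sided Lipschitz bound, a device from the numerical analysis of conservation laws (Nessyahu and Tadmor, 1992).

Section 2 presents the model, the sharp bounds and the confidence set. Section 3 works through an example. Section 4 establishes the rates. All proofs are in the Appendix.

## 2. Model, Identification and Estimation

### 2.1. The triangular model

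Let $D\in\{1,\dots,J\}$ and $Z\in\{0,1\}$. Discrete covariates can be conditioned on throughout and are suppressed. The outcome and selection equations are
$$
Y=h(D,\epsilon),\tag{1}
$$
$$
D=d\iff \nu\in I_{dZ},\qquad I_{dz}=(p_{d-1,z},\,p_{dz}].\tag{2}
$$
Here $\nu$ is uniform on $[0,1]$ and $p_{dz}=\mathbb P(D\le d\mid Z=z)$. Write
$$
\pi_{dz}=p_{dz}-p_{d-1,z},\qquad F_{dz}(y)=\mathbb P(Y\le y\mid D=d,Z=z),\qquad H_{dz}=\pi_{dz}F_{dz}.
$$
We take every $\pi_{dz}$ to be positive and every $F_{dz}$ to be continuous. A *structure* is a specification of (1)–(2) that satisfies three conditions.

**Condition (i):** $\epsilon\in[0,1]$, and $h(d,\cdot)$ is a continuous nondecreasing map of $[0,1]$ onto a known compact interval $\mathscr S_d$.

**Condition (ii):** $Z$ is independent of $(\epsilon,\nu)$.

**Condition (iii):** $F(e|v)\equiv\mathbb P(\epsilon\le e\mid\nu=v)$ is nonincreasing in $v$ for every $e$.

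Condition (i) is rank invariance. Condition (iii) says that people inclined to take more treatment have stochastically higher potential outcomes. For selection in the opposite direction, replace $(Y,\epsilon)$ by $(-Y,1-\epsilon)$.

A *profile* is a vector $\mathbf y=(h(1,e),\dots,h(J,e))$ listing the potential outcomes of one individual. The identified set $\mathscr I$ consists of the profiles of all structures that generate the observed distribution. For an individual with $(D,Y)=(d,y)$, the admissible effects of a move to level $d'$ are
$$
\{y_{d'}-y:\ \mathbf y\in\mathscr I,\ y_d=y\}.
$$

Let $\bar g(I)$ denote the average of a function $g$ over an interval $I$. If $\mathbf y$ is the profile at $e$ of a structure that generates the data, then $g=F(e|\cdot)$ is nonincreasing. Because $Y$ has no atoms,
$$
F_{dz}(y_d)=\bar g(I_{dz})\qquad\text{for all }d,z.\tag{3}
$$

### 2.2. Identification

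Let $\delta_d=p_{d0}-p_{d1}$, so that $\delta_0=\delta_J=0$. When $\delta_d>0$, the individuals with $\nu\in T_d\equiv(p_{d1},p_{d0}]$ are the compliers at margin $d$. We call the instrument *single-step* if
$$
p_{d1}<p_{d0}<p_{d+1,1},\qquad d=1,\dots,J-1.
$$
This is a restriction on the observed first stage. Under it, the individuals with $\nu\in(p_{d-1,0},p_{d1}]$ stay at level $d$ for both values of $Z$. Their share is $s_d=p_{d1}-p_{d-1,0}>0$.

Level $d$ is then occupied by entrants from level $d-1$, by stayers, and by those who leave for level $d+1$. Let $A_d$, $G_d$ and $B_d$ be the distribution functions of $h(d,\epsilon)$ in these three groups. We have
$$
H_{d1}=\delta_{d-1}A_d+s_dG_d,\qquad H_{d0}=s_dG_d+\delta_dB_d.\tag{4}
$$
Let $s_d\Omega_d(y)$ be the mass that the minimum of the two measures $dH_{d0}$ and $dH_{d1}$ assigns to $(-\infty,y]$. With $x$ ranging over $\mathscr S_d$, define
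$$
\overline G_d(y)=\min_{x\le y}\{F_{d1}(x)+\Omega_d(y)-\Omega_d(x)\},\qquad
\underline G_d(y)=\max_{x\ge y}\{F_{d0}(x)+\Omega_d(y)-\Omega_d(x)\}.
$$
Let $\underline A_d$ (for $d>1$) and $\underline B_d$ (for $d<J$) solve (4) with $G_d=\overline G_d$. Let $\overline A_d$ and $\overline B_d$ solve it with $G_d=\underline G_d$.

**Theorem 1.** *Suppose the instrument is single-step.*

*(a) Some structure generates the observed distribution if and only if, for every $d$ and all $x\le y$ in $\mathscr S_d$,*
$$
F_{d0}(y)-F_{d1}(x)\le\Omega_d(y)-\Omega_d(x).\tag{5}
$$

*(b) Under (5), a vector $\mathbf y\in\prod_d\mathscr S_d$ belongs to $\mathscr I$ if and only if, for every $d$,*
$$
\underline G_d(y_d)\le\frac1{s_d}\Big[\sum_{j\le d}H_{j1}(y_j)-\sum_{j<d}H_{j0}(y_j)\Big]\le\overline G_d(y_d).\tag{6}
$$

*(c) Under (5), a pair $(y,y')\in\mathscr S_d\times\mathscr S_{d+1}$ equals $(y_d,y_{d+1})$ for some $\mathbf y\in\mathscr I$ if and only if*
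$$
\underline B_d(y)\le\overline A_{d+1}(y')\quad\text{and}\quad\underline A_{d+1}(y')\le\overline B_d(y).
$$

When the inverses exist, part (c) gives the sharp bounds
$$
\overline A_{d+1}^{\,-1}\big(\underline B_d(y)\big)\le y_{d+1}\le\underline A_{d+1}^{-1}\big(\overline B_d(y)\big)
$$
on the counterfactual mapping. At the lowest and highest levels, $\underline G_d=\overline G_d$. Hence for $J=2$ the two bounds coincide with the mapping of Vuong and Xu (2017). At those two levels, (5) also implies the nonnegativity of complier densities noted by Imbens and Rubin (1997). The mixture argument behind the envelopes is in the spirit of Horowitz and Manski (1995).

The bounds need not widen as the instrument weakens. Indeed,
$$
\overline B_d-\underline B_d\le\frac{s_d}{\delta_d}\,(F_{d1}-F_{d0}),
$$
and a weaker instrument reduces $F_{d1}-F_{d0}$ along with $\delta_d$.

### 2.3. Estimation

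Consider an i.i.d. sample, and condition on the values of the instrument. Let $n_z\ge1$ observations have $Z=z$, and let $n_{dz}$ of them have $D=d$. Put $n=\min(n_0,n_1)$ and $\hat\pi_{dz}=n_{dz}/n_z$, and let $\hat F_{dz}$ be the empirical counterpart of $F_{dz}$.

Fix $\alpha\in(0,1)$ and set $\kappa=\ln(8J/\alpha)$. We accept a candidate distribution $(\tilde\pi_{dz},\tilde F_{dz})$ if, for all $d$ and $z$,
$$
n_z\big(\sqrt{\tilde\pi_{dz}}-\sqrt{\hat\pi_{dz}}\big)^2\le\kappa,\qquad 2n_{dz}\|\tilde F_{dz}-\hat F_{dz}\|_\infty^2\le\kappa.\tag{7}
$$
The second requirement is void when $n_{dz}=0$. Our confidence set $\hat{\mathscr I}$ is the union of the identified sets of the accepted distributions. It uses no bandwidth or smoothness constant, and it does not require a single-step instrument.

## 3. An Example

Let $\chi:[0,1]\to[0,1]$ be a fixed $C^2$ function that vanishes at $0$ and $1$ and equals one on $[1/4,3/4]$. For small $L\ge0$, consider the structure
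$$
h(d,e)=e,\qquad F(e|v)=e-L\chi(e)(v-\tfrac12).\tag{8}
$$
Every ITE is zero, and $L$ measures selection. Suppose the instrument is single-step, with $\pi_{j0}=\pi_{j1}=\pi$ and $\delta_{j-1}=\delta_j=\delta$ for $d\le j\le d'$. Put $s=\pi-\delta$, and consider outcomes in $[1/4,3/4]$.

The value $F_{j0}(y)$ falls by $L\pi$ from one level to the next. Matching observed quantiles would therefore report a spurious effect of $L\pi(d'-d)$.

Now take any $\mathbf y\in\mathscr I$ with $y_d,\dots,y_{d'}\in[1/4,3/4]$, and any structure that generates the data and has this profile. Subtracting the equations in (4) gives $B_j(y_j)-A_j(y_j)=-L\pi$. Those who enter level $j$ are those who leave level $j-1$, so $A_j(y_j)=B_{j-1}(y_{j-1})$. Hence $B_j(y_j)$ falls by exactly $L\pi$ at each level. Moreover, $F_{j0}\le G_j\le F_{j1}$ implies $0\le F_{j0}(y_j)-B_j(y_j)\le Ls$. Using this at the two end levels only, we get
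$$
|y_{d'}-y_d|\le Ls.
$$
The bound does not grow with $d'-d$. For adjacent levels it is comparable to the selection bias, but for distant levels it is a small fraction of it.

Condition (iii) cannot simply be dropped. Let $L=0$. Without (iii), $A_j=B_j$ may be any distribution with density at most $\pi/\delta$. The construction in Appendix A.1 then makes every pair in $[\delta/(2\pi),1-\delta/(2\pi)]^2$ admissible for $(y_d,y_{d+1})$.

## 4. Asymptotic Properties

We now bound the size of $\mathscr I$ when the treatment has many levels. The next assumption concerns only the true structure. The competing structures that define $\mathscr I$ need satisfy nothing beyond Conditions (i)–(iii).

**Assumption 1:** The disturbance $\epsilon$ is uniform and each $h(d,\cdot)$ is strictly increasing. The conditional density $f(e|v)$ lies in $[1/M,M]$ and is $M$-Lipschitz in each argument. Moreover, $|F(e|v)-F(e|v')|\le L|v-v'|$, where $0\le L\le M$.

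The lower bound on the density plays the role of Assumption 1-(ii) in Feng, Vuong and Xu (2016). Let $R_d$ be the inverse of the true $h(d,\cdot)$, and define
$$
\omega_{dd'}=\sup_{\mathbf y\in\mathscr I}|R_d(y_d)-R_{d'}(y_{d'})|.
$$
For an individual observed at level $d$, every admissible counterfactual outcome at level $d'$ is within $\omega_{dd'}$ of the true one in rank. If $h(d',\cdot)$ is Lipschitz, her ITE is identified up to $\omega_{dd'}$ times the Lipschitz constant.

Below, $c$ and $C$ are positive constants that depend only on $M$. The first result extends the example to general single-step instruments.

**Theorem 2.** *Suppose Assumption 1 holds and the instrument is single-step. Let $1<d<d'<J$, and suppose $1/M\le\delta_{j-1}/\delta_j\le M$ for $d\le j\le d'$. Let $\bar\pi$ be the largest $\pi_{jz}$ over these levels. Then*
$$
\omega_{dd'}\le CL\bar\pi\Big(1+\sum_{j=d}^{d'}\frac{|\delta_j-\delta_{j-1}|}{\delta_j}\Big).
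$$

The sum is bounded if, for instance, the complier shares are unimodal and of the same order over the levels concerned. The width is then of the order of the probability of a single level.

Next, we allow the instrument to move people by any number of levels. Let $r_d=\pi_{d1}/\pi_{d0}$.

**Assumption 2:** For some $2\le K<J$ and $\gamma\in(0,1]$, and for all $d,d'\le K$ and $z=0,1$:

(i) $1/(MK)\le\pi_{dz}\le M/K$;

(ii) $|r_d-1|\le M\gamma$ and $\delta_d\ge\gamma d/(MK)$;

(iii) $|r_d-r_{d'}|\le M\gamma|d-d'|/K$.

The parameter $\gamma$ measures the strength of the instrument, and $\delta_d$ is of order $\gamma d/K$. This is the discrete analogue of two first-stage distribution functions that meet transversally at the lowest dose. Levels above $K$ are unrestricted. For example, let $D=\lceil JD^*\rceil$, where under $Z=0$ the variable $D^*\in[0,1]$ has a density bounded away from zero and infinity. If the instrument tilts this density by $e^{\gamma x}$, Assumption 2 holds with $K=\lfloor0.9J\rfloor$ and a constant $M$ free of $J$ and $\gamma$.

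Let $N=\ln(1+K\gamma^{3/2})$, and define
$$
\underline\omega=\frac{\ln K}K+\frac N{K\sqrt\gamma},\qquad
\overline\omega=\frac{\ln K}K+\min\Big\{\frac{N\sqrt{1+N}}{K\sqrt\gamma},\ \frac{\ln K}{K\gamma}\Big\}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Then*
$$
\max_{d,d'\le K}\omega_{dd'}\le CL\,\overline\omega.
$$
*In particular, the maximum is at most $CLK^{-2/3}$ for every $\gamma\in(0,1]$.*

**Theorem 4.** *There are absolute constants $c_0,L_0,K_0>0$ with the following property. For all $K\ge K_0$, $\gamma\in(0,1]$ and $L\le L_0$, some structure with $J=K+1$ satisfies Assumptions 1 and 2 with $M=4$ and has*
$$
\max_{d,d'\le K}\omega_{dd'}\ge c_0L\,\underline\omega.
$$

Taking $\gamma=K^{-2/3}$ shows that the uniform rate in Theorem 3 is exact. Table 1 summarizes the two theorems.

**Table 1.** Worst-case order of $\max_{d,d'\le K}\omega_{dd'}/L$

| Strength of the instrument | Order |
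|---|---|
| $0<\gamma\le(\ln K)/K$ | $(\ln K)/K$ |
| $(\ln K)/K\le\gamma\le K^{-2/3}$ | $\gamma$ |
| $K^{-2/3}\le\gamma\le1$ | $1/(K\sqrt\gamma)$, up to logarithms |
| $\gamma$ fixed | $(\ln K)/K$ |

The width is not monotone in the strength of the instrument. An instrument that shifts the dose by $\gamma$ cannot distinguish a response of period $\gamma$ from selection of the same period. Condition (iii) limits the amplitude of such a component to order $L\gamma$, which explains the second row. Toward the lowest level the period shrinks, so the component must die out. Discreteness allows it to decay slightly with each shift. A stronger instrument reaches the lowest level in fewer shifts and leaves less room for this decay, which explains the last two rows.

Our last result accounts for sampling error, including the error in the first stage.

**Theorem 5.** *Under Conditions (i)–(iii), there is an event of probability at least $1-\alpha$ on which $\mathscr I\subseteq\hat{\mathscr I}$. If Assumptions 1 and 2 also hold, then on the same event*
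$$
\sup_{\mathbf y\in\hat{\mathscr I}}\ \max_{d,d'\le K}|R_d(y_d)-R_{d'}(y_{d'})|\le C\Big(L\,\overline\omega+\ln K\,\sqrt{\frac{K\kappa}{n\gamma^2}}\Big).
$$

Coverage is simultaneous over all individuals and levels. The sample size enters through $n\gamma^2$, as Feng, Vuong and Xu (2016) find for a binary treatment. A weak instrument is therefore costly for estimation even when the identified set is small.

These results have limits. The closed form in Theorem 1 requires a single-step instrument. The lower bound in Theorem 4 is a worst-case statement, and in the third row of Table 1 it can differ from the upper bound by a factor of order $\sqrt{\ln K}$. We do not claim that the sampling term in Theorem 5 is optimal in $K$, and we do not provide an efficient algorithm for computing $\hat{\mathscr I}$.

## References

Chernozhukov, V., I. Fernández-Val, S. Han and K. Wüthrich (2024): "Estimating causal effects of discrete and continuous treatments with binary instruments," arXiv:2403.05850.

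Chernozhukov, V. and C. Hansen (2005): "An IV model of quantile treatment effects," *Econometrica*, 73.

Chesher, A. (2003): "Identification in nonseparable models," *Econometrica*, 71.

Chesher, A. (2005): "Nonparametric identification under discrete variation," *Econometrica*, 73.

D'Haultfœuille, X. and P. Février (2015): "Identification of nonseparable triangular models with discrete instruments," *Econometrica*, 83.

Feng, J. (2020): "Matching points: Supplementing instruments with covariates in triangular models," arXiv:1904.01159.

Feng, Q., Q. Vuong and H. Xu (2016): "Estimation of heterogeneous individual treatment effects with endogenous treatments," arXiv:1610.08899.

Fusejima, K. (2020): "Identification of multi-valued treatment effects with unobserved heterogeneity," arXiv:2010.04385.

Horowitz, J. and C. Manski (1995): "Identification and robustness with contaminated and corrupted data," *Econometrica*, 63.

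Imbens, G. and W. Newey (2009): "Identification and estimation of triangular simultaneous equations models without additivity," *Econometrica*, 77.

Imbens, G. and D. Rubin (1997): "Estimating outcome distributions for compliers in instrumental variables models," *Review of Economic Studies*, 64.

Ishihara, T. (2021): "Partial identification of nonseparable models using binary instruments," *Econometric Theory*, 37.

Jun, S. J., J. Pinkse and H. Xu (2011): "Tighter bounds in triangular systems," *Journal of Econometrics*, 161.

Kamat, V., S. Norris and M. Pecenco (2023): "Identification in multiple treatment models under discrete variation," arXiv:2307.06174.

Lee, J. (2011): "Sharp bounds on heterogeneous individual treatment responses," working paper, University of St Andrews.

Ma, J., V. Marmer and Z. Yu (2023): "Inference on individual treatment effects in nonseparable triangular models," *Journal of Econometrics*, 235.

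Ma, J., V. Marmer and Z. Yu (2025): "Inference on the distribution of individual treatment effects in nonseparable triangular models," arXiv:2509.15401.

Massart, P. (1990): "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 18.

Mogstad, M., A. Santos and A. Torgovitsky (2018): "Using instrumental variables for inference about policy relevant treatment parameters," *Econometrica*, 86.

Nessyahu, H. and E. Tadmor (1992): "The convergence rate of approximate solutions for nonlinear scalar conservation laws," *SIAM Journal on Numerical Analysis*, 29.

Torgovitsky, A. (2015): "Identification of nonseparable models using instruments with small support," *Econometrica*, 83.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $\mathscr G_d$ be the convex set of distribution functions $G$ on $\mathscr S_d$ such that $F_{d0}\le G\le F_{d1}$ and $\Omega_d-G$ is nondecreasing. The last requirement holds exactly when $H_{d0}-s_dG$ and $H_{d1}-s_dG$ are both nondecreasing.

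*Step 1: the envelopes.* If $G\in\mathscr G_d$ and $x\le y$, then
$$
F_{d0}(y)-F_{d1}(x)\le G(y)-G(x)\le\Omega_d(y)-\Omega_d(x).
$$
This gives (5). Together with $F_{d0}\le G\le F_{d1}$, the second inequality gives $\underline G_d\le G\le\overline G_d$.

Conversely, assume (5). By definition, $\overline G_d\le F_{d1}$ and $\Omega_d-\overline G_d$ is nondecreasing. By (5), $\overline G_d\ge F_{d0}$. To see that $\overline G_d$ is nondecreasing, let $y<y'$ and consider the minimum defining $\overline G_d(y')$. A term with $x\le y$ is at least the corresponding term for $y$. A term with $x>y$ is at least $F_{d1}(y)\ge\overline G_d(y)$. Hence $\overline G_d\in\mathscr G_d$, and symmetrically $\underline G_d\in\mathscr G_d$. By convexity,
$$
\{G(y):G\in\mathscr G_d\}=[\underline G_d(y),\overline G_d(y)].\tag{9}
$$

*Step 2: necessity.* Take a structure that generates the data. The stayers form the right part of $I_{d1}$ and the left part of $I_{d0}$. Condition (iii) and (3) give $F_{d0}\le G_d\le F_{d1}$, so $G_d\in\mathscr G_d$ by (4). This proves (5).

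For a profile $\mathbf y$ with function $g$ as in (3), the bracket in (6) equals $\int_{p_{d-1,0}}^{p_{d1}}g=s_dG_d(y_d)$. This proves (6). Finally, $B_d(y_d)=\bar g(T_d)=A_{d+1}(y_{d+1})$, which gives the inequalities in (c).

*Step 3: a construction.* Choose any $G_d\in\mathscr G_d$ for each $d$, and define $A_d$ and $B_d$ by (4). These are continuous distribution functions with $A_d\ge G_d\ge B_d$. Let $\mathbf y$ satisfy
$$
B_d(y_d)=A_{d+1}(y_{d+1}),\qquad d=1,\dots,J-1.\tag{10}
$$
We construct a structure that generates the data and has $\mathbf y$ as a profile.

Let $\varphi$ and $\varphi'$ be continuous nondecreasing functions on compact intervals, with the same initial value and the same final value. Take the graph of $x\mapsto\min\{x':\varphi'(x')=\varphi(x)\}$, fill its jumps by vertical segments, and add a last vertical segment up to the upper corner. Parametrized by $x+x'$, this is a continuous nondecreasing curve from corner to corner along which $\varphi(x)=\varphi'(x')$.

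Apply this fact repeatedly, adding one coordinate at a time, first below $\mathbf y$ and then above it. We obtain functions $h(d,\cdot)$ that satisfy Condition (i), pass jointly through $\mathbf y$, and obey $B_d(h(d,e))=A_{d+1}(h(d+1,e))$ for all $e$.

Set $F(e|v)=G_d(h(d,e))$ for the stayers at $d$, and $F(e|v)=B_d(h(d,e))$ for $v\in T_d$. Let $Z$ be independent of $(\epsilon,\nu)$. Condition (iii) follows from $A_d\ge G_d\ge B_d$. The three groups at level $d$ have outcome distributions $A_d$, $G_d$ and $B_d$, so (4) shows that the structure generates the data.

*Step 4: sufficiency.* For (a), apply Step 3 with $\mathbf y$ equal to the vector of lower endpoints.

For (b), use (9) to choose $G_d$ such that $G_d(y_d)$ equals the middle term of (6). Then $\delta_dB_d(y_d)$ and $\delta_dA_{d+1}(y_{d+1})$ both equal $\sum_{j\le d}[H_{j0}(y_j)-H_{j1}(y_j)]$. Thus (10) holds.

For (c), the inequalities say that the range of $B_d(y)$ over $\mathscr G_d$ meets the range of $A_{d+1}(y')$ over $\mathscr G_{d+1}$. Choose $G_d$ and $G_{d+1}$ that equate the two, and choose the other $G_j\in\mathscr G_j$ freely. The intermediate value theorem extends $(y,y')$ to a solution of (10). $\square$

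### A.2. Preliminaries and proof of Theorem 2

From now on, $F$ is the true conditional distribution in Assumption 1. Let $g:[0,1]\to[0,1]$ be nonincreasing. Suppose that numbers $u_d\in[0,1]$ and $\eta\ge0$ satisfy
$$
\Big|\bar g(I_{dz})-\frac1{\pi_{dz}}\int_{I_{dz}}F(u_d|v)\,dv\Big|\le\eta\tag{11}
$$
for $z=0,1$ and the levels under consideration. By (3), each $\mathbf y\in\mathscr I$ yields such a $g$ with $u_d=R_d(y_d)$ and $\eta=0$.

Define $w(v)\in[0,1]$ by $F(w(v)|v)=g(v)$. For $v<v'$,
$$
F(w(v')|v')\le F(w(v)|v)\le F(w(v)|v')+L(v'-v).
$$
Therefore $w$ satisfies the one-sided Lipschitz bound
$$
w(v')-w(v)\le ML(v'-v).\tag{12}
$$

For an interval $I$, define $m(I)\in[0,1]$ by $\int_IF(m(I)|v)\,dv=\int_Ig$, and put $m(\{v\})=w(v)$. Then $\inf_Iw\le m(I)\le\sup_Iw$, and $|m(I_{dz})-u_d|\le M\eta$. If $I$ and $I'$ lie in a common interval of length $l$, then
$$
m(I')\le m(I)+MLl\quad\text{when }I\text{ lies entirely to the left of }I',\tag{13}
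$$
$$
|m(I)-m(I')|\le M|\bar g(I)-\bar g(I')|+MLl.\tag{14}
$$
The first inequality follows from (12). The second follows from $f\ge1/M$ and the Lipschitz bound on $F$.

The increasing affine map of $I_{d0}$ onto $I_{d1}$ moves points by $(\delta_{d-1}+\delta_d)/2$ on average. Hence (11) gives
$$
\bar g(I_{d1})-\bar g(I_{d0})\le L(\delta_{d-1}+\delta_d)/2+2\eta.\tag{15}
$$

Let $t_d=m(T_d)$ and $\Gamma_d(e)=\int_{T_d}F(e|v)\,dv$. We have the identity
$$
\mathbb 1_{T_d}-\mathbb 1_{T_{d-1}}=\mathbb 1_{I_{d0}}-\mathbb 1_{I_{d1}}.\tag{16}
$$
Integrating $g$ against it shows that $\Gamma_d(t_d)-\Gamma_{d-1}(t_{d-1})$ is within $\eta(\pi_{d0}+\pi_{d1})$ of $(\Gamma_d-\Gamma_{d-1})(u_d)$. Subtract $(\Gamma_d-\Gamma_{d-1})(t_{d-1})$ from both quantities and use $\Gamma_d'\ge\delta_d/M$. This yields
$$
|t_d-t_{d-1}|\le\frac M{\delta_d}\Big\{\|\Gamma_d'-\Gamma_{d-1}'\|_\infty\,|u_d-t_{d-1}|+\eta(\pi_{d0}+\pi_{d1})\Big\}.\tag{17}
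$$

*Proof of Theorem 2.* Here $\eta=0$. For $d\le j\le d'$, let $\sigma_j$ be the average of $g$ over the stayers at $j$. The left side of (15) at level $j$ equals
$$
\frac{\delta_{j-1}}{\pi_{j1}}\big[\bar g(T_{j-1})-\sigma_j\big]+\frac{\delta_j}{\pi_{j0}}\big[\sigma_j-\bar g(T_j)\big].
$$
Both brackets are nonnegative, so each is at most $CL\bar\pi$. By (14), $|u_j-t_{j-1}|+|u_j-t_j|\le CL\bar\pi$.

Since $\Gamma_j'(e)$ is $\delta_j$ times the average of $f(e|\cdot)$ over $T_j$,
$$
\|\Gamma_j'-\Gamma_{j-1}'\|_\infty\le M|\delta_j-\delta_{j-1}|+M\delta_j(\pi_{j0}+\pi_{j1}).
$$
Sum (17) over $d<j\le d'$ and use $\sum_j(\pi_{j0}+\pi_{j1})\le2$. The result follows from $|u_{d'}-u_d|\le|t_{d'}-t_d|+CL\bar\pi$. $\square$

### A.3. Proof of Theorem 3

We prove a version with errors, which also serves for Theorem 5.

**Lemma 1.** *Let $F$ be as in Assumption 1. Let the thresholds satisfy Assumption 2, with (iii) weakened to $|r_d-r_{d'}|\le M\gamma|d-d'|/K+\eta$. If (11) holds for all $d\le K$, then*
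$$
a\equiv\max_{d\le K}|u_d-u_1|\le C\big(L\,\overline\omega+\eta\gamma^{-1}\ln K\big).
$$

*Proof.* Put $b=1/K$ and $\rho=(Lb+\eta/\gamma)\ln K$. Let $S:[0,p_{K0}]\to[0,p_{K1}]$ be the increasing map that sends each $I_{d0}$ affinely onto $I_{d1}$. Its slope on $I_{d0}$ is $r_d$, and $S'$ denotes its right derivative. Assumption 2 gives
$$
c\gamma db\le\delta_d\le C\gamma db,\qquad S(v)\le(1-c\gamma)v,\qquad|\ln S'|\le C\gamma.\tag{18}
$$

*Step 1: a bound for weak instruments.* We show that
$$
|u_d-u_1|\le C(\rho+L\gamma db),\qquad d\le K.\tag{19}
$$
Let $\mu=-dg$, a nonnegative measure, and let $\Phi_I$ be the uniform distribution function on $I$. Integration by parts gives
$$
\bar g(I)-\bar g(I')=\int(\Phi_I-\Phi_{I'})\,d\mu.
$$
Put $\Lambda_j=\Phi_{I_{j1}}-\Phi_{I_{j0}}\ge0$. By (15), $\int\Lambda_j\,d\mu\le C(L\gamma jb+\eta)$.

The function $\Phi=\sum_{j\le K}\Phi_{I_{j0}}$ has slope at least $K/M$ on $[0,p_{K0}]$. Thus, for $v\le p_{K1}$,
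$$
\sum_{j\le K}\Lambda_j(v)=\Phi(S^{-1}v)-\Phi(v)\ge c\gamma Kv.
$$
Fix $d\le K-1$, and let $\tau=\Phi_{I_{d1}}-\Phi_{I_{d+1,1}}$. It vanishes outside $(p_{d-1,1},p_{d+1,1})$, and $0\le\tau(v)\le v/p_{d1}$. Therefore $\tau\le C(\gamma d)^{-1}\sum_j\Lambda_j$. Only indices with $j\le d+1$ and $p_{j0}>p_{d-1,1}$ are needed in this sum, and there are at most $C(1+\gamma d)$ of them. It follows that
$$
0\le\bar g(I_{d1})-\bar g(I_{d+1,1})\le C\,\frac{1+\gamma d}{\gamma d}\,(L\gamma db+\eta)\le C\rho_d,
$$
where $\rho_d=Lb(1+\gamma d)+\eta/\gamma$. By (14), $|u_d-u_{d+1}|\le C\rho_d$.

The interval $T_d$ lies between $I_{d1}$ and $I_{d+1,0}$. Hence (13) gives $u_{d+1}-C\rho_d\le t_d\le u_d+C\rho_d$, and so
$$
|t_d-u_d|+|t_d-u_{d+1}|\le C\rho_d.
$$
By (16), $\Gamma_d'(e)-\Gamma_{d-1}'(e)=\int_{I_{d0}}[f(e|v)-r_df(e|Sv)]\,dv$, which is at most $C\gamma b$ in absolute value. Then (17) gives $|t_d-t_{d-1}|\le C\rho_d/d$ for $2\le d\le K-1$. Summing these increments proves (19).

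*Step 2: a bound for strong instruments.* Let $C_1/\gamma\le d\le K$, with $C_1$ large. Let $I_{j0}$ be the last cell for $Z=0$ that lies entirely to the left of $I_{d1}$, and let $I_{j'0}$ be the first that lies entirely to its right. By Assumption 2, both exist, $j<j'\le(1-c\gamma)d$, and the three cells lie in an interval of length $Cb$. By (13),
$$
u_{j'}-C(Lb+\eta)\le u_d\le u_j+C(Lb+\eta).
$$
At most $C\gamma^{-1}\ln K$ repetitions bring the index below $C_1/\gamma$, where (19) applies. Hence
$$
a\le C(Lb+\eta)\gamma^{-1}\ln K.\tag{20}
$$

*Step 3: reduction of the intermediate case.* It remains to prove
$$
a\le C\Big(\rho+\frac{LbN\sqrt{1+N}}{\sqrt\gamma}\Big).\tag{21}
$$
Let $C_0$ be a large constant. If $K\gamma^{3/2}\le C_0$ or $\rho\ge\gamma$, then (21) follows from (19). If $\gamma\ge1/\ln K$, then $N\ge c\ln K$ and (21) follows from (20). We may therefore assume
$$
K\gamma^{3/2}>C_0,\qquad\rho<\gamma<1/\ln K.
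$$
In this case $\gamma N\le C$, and $a\le C\gamma$ by (19). Set
$$
v_0=\frac1{K\gamma^{3/2}},\qquad\ell=Qb\sqrt{N/\gamma}.
$$
The constant $Q\ge1$ is chosen at the end, and $C_0$ is chosen after $Q$. Until then, $c$ and $C$ depend on neither. Since $N=\ln(1+1/v_0)$ and $K>C_0$, the three quantities
$$
\ell/\gamma=Q\sqrt N\,v_0,\qquad\ell/v_0=Q\gamma\sqrt N,\qquad QN\ell
$$
are arbitrarily small for large $C_0$. Also $N\ge1$ and $\ell\ge b$.

Let $\mathscr V=(p_{10},p_{K-1,0}]$. Compare a point of $\mathscr V$ with the cells on either side of its own cell, using (13). This gives $|w-u_1|\le a+C(Lb+\eta)$ on $\mathscr V$. With (19) and $\gamma v_0\le\ell$, it also gives
$$
|w(v)-u_1|\le C(\rho+L\ell),\qquad p_{10}<v\le v_0.\tag{22}
$$
By (12), the total variation of $w$ on any subinterval of $\mathscr V$ of length $O(\ell)$ is at most $CV$, where
$$
V=a+L\ell+\eta\le C\gamma.
$$

*Step 4: transporting a local average.* Define
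$$
\langle x,l\rangle=\int_{-1}^1(1-|t|)\,w(x+lt)\,dt.
$$
Let $c\ell\le l\le C\ell$ and $cv_0\le x\le p_{K1}+\ell$. All points used in this step lie in $\mathscr V$, because $\ell/v_0$ and $\ell/\gamma$ are small and $p_{K-1,0}-p_{K1}\ge c\gamma$. We claim that
$$
\big|\langle x,l\rangle-\langle Sx,S'(x)l\rangle\big|\le C\Big(\frac{\gamma V}{QN}+\eta\Big).\tag{23}
$$

Write $\langle x,l\rangle=\int kw$. The probability density $k$ is bounded by $C/\ell$ and has Lipschitz constant at most $C/\ell^2$. Take a cell $I=I_{d0}$ that meets its support, and let $o$ be the oscillation of $w$ on $I$. By the definition of $m(I)$,
$$
\int_I\theta(v)\,[w(v)-m(I)]\,dv=0,
$$
where $\theta(v)$ is the average of $f(\cdot|v)$ between $m(I)$ and $w(v)$. The function $\theta$ lies in $[1/M,M]$ and oscillates by at most $C(b+o)$ on $I$. Subtract from $k$ the multiple of $\theta$ that agrees with it at the midpoint of $I$. This gives
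$$
\Big|\int_Ik\,[w-m(I)]\Big|\le Cb\,o\Big(\frac b{\ell^2}+\frac o\ell\Big).
$$
Since $S$ is affine on $I$, the same estimate holds for $w\circ S$, with $m(I_{d1})$ and the oscillation of $w$ on $I_{d1}$. Moreover, $|m(I_{d0})-m(I_{d1})|\le2M\eta$. The oscillations sum to at most $CV$, so
$$
\Big|\int k\,(w-w\circ S)\Big|\le C\Big(\frac{b^2V}{\ell^2}+\frac{bV^2}\ell+\eta\Big).\tag{24}
$$

By the weakened Assumption 2-(iii),
$$
|S(x+lt)-Sx-S'(x)lt|\le C\ell(\gamma\ell+\eta),\qquad|t|\le1.
$$
Bound the resulting change in $w$ by its variation over an interval of that radius, and integrate over $t$. By Fubini's theorem, $\int k\,(w\circ S)$ is within $CV(\gamma\ell+\eta)$ of $\langle Sx,S'(x)l\rangle$. Finally,
$$
\frac{b^2}{\ell^2}=\frac\gamma{Q^2N},\qquad\frac{bV}\ell\le\frac{C\gamma\sqrt{\gamma N}}{QN}\le\frac{C\gamma}{QN},\qquad\gamma\ell\le\frac\gamma{QN}.
$$
Together with (24), these bounds prove (23).

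*Step 5: iteration.* Let $v\in[v_0,p_{K1}]$. By (12),
$$
\langle v+\ell,\ell\rangle-2ML\ell\le w(v)\le\langle v-\ell,\ell\rangle+2ML\ell.
$$
Apply (23) to each of these two averages $\lceil1/\gamma\rceil$ times. By (18), the half-widths stay in $[c\ell,C\ell]$, and the final windows lie in $[cv,(1-c)v]$. Hence there are $v',v''\in[cv,(1-c)v]$ such that
$$
w(v'')-\xi\le w(v)\le w(v')+\xi,\qquad\xi=C\Big(L\ell+\frac V{QN}+\frac\eta\gamma\Big).
$$
Repeat the argument from $v'$ and from $v''$, each time starting with half-width $\ell$. Since $\ln(1/v_0)\le N$, at most $CN$ rounds reach $[cv_0,v_0)$, where (22) applies. Thus
$$
|w(v)-u_1|\le C(\rho+LN\ell+V/Q),\qquad p_{10}<v\le p_{K1}.
$$

Each $u_d$ is within $M\eta$ of $m(I_{d1})$. The cell $I_{d1}$ lies in $(p_{10},p_{K1}]$ except for boundedly many initial levels, which (19) covers. Therefore
$$
a\le C(\rho+LN\ell)+Ca/Q.
$$
Choosing $Q\ge2C$ proves (21). Inequalities (20) and (21) give the lemma. $\square$

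The first claim of Theorem 3 is Lemma 1 with $\eta=0$. For the second, put $x=K\gamma^{3/2}$. Then
$$
\frac{N\sqrt{1+N}}{K\sqrt\gamma}=K^{-2/3}\,\frac{\ln(1+x)\sqrt{1+\ln(1+x)}}{x^{1/3}},
$$
and the last fraction is bounded on $(0,\infty)$. $\square$

### A.4. Proof of Theorem 4

In this proof $b=1/(2K)$, $\lambda=1+\gamma$, the constants are absolute, and $K$ is large. Let $J=K+1$, and set $p_{d0}=db$ and $p_{d1}=db/\lambda$ for $d\le K$. Take (8) as the true structure. For small $L_0$, Assumptions 1 and 2 hold with $M=4$.

*Step 1: reduction to a linear problem.* Let $w$ be a $1$-Lipschitz function on $[0,1]$ that vanishes on $[0,b]$. Suppose that for every $d\le J$ it has the same average $\bar w_d$ over $I_{d0}$ and $I_{d1}$. Fix a $C^2$ function $\zeta$ with values in $[0,1]$, support in $[3/8,5/8]$, and $\zeta(1/2)=1$. Define
$$
\tilde h(d,e)=e+L\zeta(e)\bar w_d,\qquad\tilde F(e|v)=F(e|v)+L\zeta(e)w(v).
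$$
For small $L_0$, both functions are strictly increasing in $e$. Since $\zeta\le\chi$, the function $\tilde F$ is nonincreasing in $v$. Since $F(\cdot|v)$ has slope one on $[1/4,3/4]$,
$$
\int_{I_{dz}}\tilde F(e|v)\,dv=\int_{I_{dz}}F(\tilde h(d,e)|v)\,dv.
$$
The two structures are therefore observationally equivalent. Taking $e=1/2$ gives $\omega_{1d}\ge L|\bar w_d|$.

It suffices to find a $C^2$ function $W$ on $[0,1/2]$ such that
$$
W=0\text{ on }[0,b],\qquad|W''|\le C,\qquad W(kb)=\lambda W(kb/\lambda)\text{ for }k=0,\dots,K,\tag{25}
$$
and such that $W'$ has average at least $c\,\underline\omega$ over some $I_{d1}$ with $d\le K$. Indeed, $w=W'/C$ then has equal averages over $I_{d0}$ and $I_{d1}$ for every $d\le K$.

For the top level, note that the averages of $w$ over $[0,p_{K0}]$ and $[0,p_{K1}]$ have a common value $w^*$, with $|w^*-w(1/2)|\le1/4$. Extend $w$ linearly to $(1/2,1]$ with slope $4(w^*-w(1/2))$. The extension is $1$-Lipschitz, and its averages over $I_{J0}$ and $I_{J1}$ both equal $w^*$.

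*Step 2: the term $(\ln K)/K$, for $\gamma\le K^{-1/2}$.* Let $\Theta$ be a fixed $C^2$ function equal to zero on $(-\infty,0]$ and to one on $[1/2,\infty)$. Put $k_1=\lfloor\sqrt K/2\rfloor$ and
$$
W(v)=v\sum_{k=2}^{k_1}\frac bk\,\Theta\Big(\frac vb-k+1\Big).
$$
For $k\le k_1$, the interval $[kb/\lambda,kb]$ has length at most $b/2$. Hence $W(v)/v$ is constant on $[kb/\lambda,kb]$ for every $1\le k\le K$, which gives the equalities in (25). At most one summand is nonconstant near any point, and there $v\le kb$. So $|W''|\le C$. On $I_{K1}$ we have $W'=b\sum_{k=2}^{k_1}1/k\ge c(\ln K)/K$.

*Step 3: the term $N/(K\sqrt\gamma)$, for $\gamma\ge10^6b$.* Set
$$
\ell=\begin{cases}\min\{10^{-6}\gamma,\ b/\sqrt\gamma\}&\text{if }\gamma\le1/256,\\ b/20&\text{if }\gamma>1/256.\end{cases}
$$
In both cases $b/20\le\ell\le\min\{10^{-6}\gamma,b/\sqrt\gamma\}$. Let $\mathscr M$ be the set of integers $i$ with $20\le\lambda^i\le\gamma/(800\ell)$. It has at least $c\gamma^{-1}\ln(\gamma/\ell)$ elements. For $x\in[1/8,1/4]$, put $x_i=x\lambda^{-i}$. Then $\gamma x_i\ge100\ell$ for $i\in\mathscr M$.

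Define the *phase* of $i$ as $\gamma x_i/b$ if $\gamma\le1/256$, and as $x_i/b$ otherwise. Call $i$ *good* if its phase is at least $1/4$ away from the integers. As $x$ ranges over $[1/8,1/4]$, each phase moves linearly through an interval of length at least five. So each $i\in\mathscr M$ is good for at least a third of the values of $x$. By averaging, we can fix $x$ such that the set $\mathscr M^*$ of good indices has at least $|\mathscr M|/3$ elements.

Let $\Psi$ be a fixed $C^2$ function supported in $[-2,2]$ with $\Psi(t)=t$ on $[-1,1]$. Define
$$
E(v)=\gamma\ell^2\sum_{i\in\mathscr M^*}\Psi\Big(\frac{v-x_i}\ell\Big),\qquad U(v)=\sum_{j\ge0}\lambda^jE(\lambda^{-j}v).
$$
The points $x_i$ are at least $50\ell$ apart, so the summands of $E$ have disjoint supports. Hence $|E|\le C\gamma\ell^2\le Cb^2$ and $|E''|\le C\gamma$. Also $E$ vanishes on $[0,4b]$, so the sum defining $U$ is locally finite. It follows that
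$$
|U''|\le C\gamma\sum_{j\ge0}\lambda^{-j}\le C,\qquad U(v)-\lambda U(v/\lambda)=E(v).
$$

We now remove the defect $E$ at the thresholds. If $\gamma>1/256$, goodness gives $E(kb)=0$ for all $k$. If $\gamma\le1/256$ and $E(kb)\ne0$, then $|kb-x_i|<2\ell$ for some good $i$. Therefore $|k\gamma-\gamma x_i/b|\le2\sqrt\gamma\le1/8$. So $k\lambda$ is at least $1/8$ away from the integers, and $kb$ is at least $b/16$ away from every point $k'b/\lambda$.

Let $\beta$ be a fixed $C^2$ function supported in $[-1/20,1/20]$ with $\beta(0)=1$, and put
$$
W(v)=U(v)-\sum_{k=1}^KE(kb)\,\beta(v/b-k).
$$
Then $W=U$ at each point $k'b/\lambda$, and $W=U-E$ at each point $kb$. The second derivative of the correction is bounded because $|E|\le Cb^2$. Thus (25) holds.

Let $d\le K$ be the level with $x\in I_{d1}$. For $|v-x|\le b$,
$$
U'(v)=\gamma\ell\sum_{i\in\mathscr M^*}\sum_{j\ge0}\Psi'\Big(\frac{\lambda^{-j}v-x_i}\ell\Big).
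$$
Each term with $j=i$ equals one, since $\lambda^{-i}b\le\ell$. Each term with $j\ne i$ vanishes, since $|v/x-1|\le8b\le\gamma/100$ implies $|\lambda^{-j}v-x_i|\ge\gamma x_i/4>2\ell$. Because $W=U$ at the endpoints of $I_{d1}$, the average of $W'$ over this cell is
$$
\gamma\ell\,|\mathscr M^*|\ge c\,\ell\ln(\gamma/\ell)\ge\frac{cN}{K\sqrt\gamma}.
$$
When $\ell=10^{-6}\gamma$, the last inequality uses $N\le K\gamma^{3/2}$. In the other cases it uses $\ell\ge cb/\sqrt\gamma$ and $\gamma/\ell\ge1+K\gamma^{3/2}$.

*Step 4: conclusion.* If $\gamma<10^6b$, then $N/(K\sqrt\gamma)\le\gamma\le C/K$, and Step 2 suffices. If $\gamma>K^{-1/2}$, then $N\ge(\ln K)/4$, and Step 3 suffices. Otherwise both constructions apply, and we use the one with the larger average. $\square$

### A.5. Proof of Theorem 5

By Chernoff's bound, $n_z$ times the Bernoulli relative entropy of $\hat\pi_{dz}$ from $\pi_{dz}$ exceeds $\kappa$ with probability at most $2e^{-\kappa}$. This relative entropy is at least $(\sqrt{\hat\pi_{dz}}-\sqrt{\pi_{dz}})^2$. Conditionally on $n_{dz}\ge1$, the inequality of Massart (1990) gives
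$$
\mathbb P\big(\|\hat F_{dz}-F_{dz}\|_\infty>t\big)\le2e^{-2n_{dz}t^2}.
$$
Hence the true distribution satisfies (7) with probability at least $1-8Je^{-\kappa}=1-\alpha$. On this event, $\mathscr I\subseteq\hat{\mathscr I}$.

Now impose Assumptions 1 and 2, and put $\eta_0=\sqrt{K\kappa/n}$. Fix a small constant $c$. If $\eta_0>c\gamma$, the asserted bound is trivial, because ranks lie in $[0,1]$.

Otherwise, on the event above, $n_{dz}\ge n/(4MK)$ for $d\le K$. Every accepted distribution then satisfies, for $d\le K$,
$$
|\tilde\pi_{dz}/\pi_{dz}-1|\le C\eta_0,\qquad|\tilde p_{dz}-p_{dz}|\le C\eta_0d/K,\qquad\|\tilde F_{dz}-F_{dz}\|_\infty\le C\eta_0.
$$
Since $\eta_0\le c\gamma$, its thresholds satisfy the conditions of Lemma 1 with a larger constant $M$ and with $\eta=C\eta_0$.

Let $\mathbf y$ belong to the identified set of this distribution, and put $u_d=R_d(y_d)$. By (3), there is a nonincreasing $g$ with $\bar g(\tilde I_{dz})=\tilde F_{dz}(y_d)$. This value is within $C\eta_0$ of $F_{dz}(y_d)$, which is the average of $F(u_d|\cdot)$ over $I_{dz}$. That average is in turn within $CL\eta_0$ of the average of $F(u_d|\cdot)$ over $\tilde I_{dz}$. So (11) holds for the cells $\tilde I_{dz}$ with $\eta=C\eta_0$, and Lemma 1 completes the proof. $\square$
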